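\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{amsmath,amssymb,amsthm,thmtools,thm-restate,booktabs}
\usepackage{hyperref}

\declaretheorem[name=Theorem]{theorem}
\declaretheorem[name=Proposition]{proposition}
\declaretheorem[name=Assumption,style=remark]{assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\eig}{\textup{EIG}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Convergence Proof for\\ Variational Bayesian Optimal Experimental Design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Variational estimators of expected information gain are trained by stochastic gradient descent and then evaluated by Monte Carlo. Foster et al.\ (2019) showed that they approach their limiting values in $L^2$ at rate $\bigO(T^{-1/2})$ in the total cost $T$. Their proof imports a second-order analysis of Polyak--Ruppert averaging. We give a self-contained proof of about one page, whose optimization part consists of one telescoping sum and one martingale. It uses no Hessians or fourth moments, solves no recursion, and needs only three of the six original assumptions.
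\end{abstract}

\section{Introduction}

Bayesian optimal experimental design ranks experiments by their expected information gain (EIG). This quantity is a nested expectation, and nested Monte Carlo estimates it at the slow rate $\bigO(T^{-1/3})$ in the cost $T$ \citep{nmc}. \citet{foster} replace the inner expectation by a learned approximation. Their main theorem says that the resulting estimators converge at rate $\bigO(T^{-1/2})$ to the best value available in the variational family.

The difficulty in that theorem is that the optimization error must be bounded in $L^2$, whereas the textbook analysis of stochastic gradient descent (SGD) bounds only its mean. Foster et al.\ deal with this by citing Theorem~3 of \citet{bm11}, which gives a rate for the averaged \emph{parameter}. The proof of that result bounds the second and fourth moments of the iterates through separate recursions, linearizes the gradient at the optimum, and controls the remainders.

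We show that none of these steps is needed. First, the hypotheses of the theorem force the parameter set to be bounded. Second, on a bounded set, the one-step decrease in squared distance to the optimum, divided by the step size, is at most \emph{linear} in the stochastic gradient. It therefore has bounded variance. Subtracting its conditional mean turns the textbook bound on the mean into a bound in $L^2$, at the price of a single martingale. That martingale is controlled by the same orthogonality argument as the Monte Carlo error.

\section{Background}
\label{sec:background}

Let $\Phi$ be a convex subset of a finite dimensional inner product space with norm $|\cdot|$. For a real random variable $Y$, write $\|Y\|_2\triangleq(\E Y^2)^{1/2}$. Let $X$ be a random element of a measurable space $\mathcal X$, and let $f:\mathcal X\times\Phi\to\mathbb R$ be measurable. We take independent copies $X_1,X_2,\dots$ of $X$ for training and further independent copies $X'_1,X'_2,\dots$ for evaluation.\footnote{The notation of \citep{foster} does not distinguish the two samples, but the last step of the proof there relies on their independence. Appendix~\ref{app:reuse} treats reused samples.} The objective and its Monte Carlo estimate are
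\begin{equation}
\label{eq:mu}
\mu(\phi)\triangleq\E f(X,\phi),\qquad
\hat\mu_N(\phi)\triangleq\frac1N\sum_{n=1}^N f(X'_n,\phi).
\end{equation}

Starting from a point $u_0\in\Phi$, the Polyak--Ruppert averaged SGD algorithm of \citep{bm11} is
\begin{equation}
\label{eq:sgd}
g_t=\nabla_\phi f(X_t,u_{t-1}),\qquad
u_t=u_{t-1}-\gamma_t g_t,\qquad
\phi_K=\frac1K\sum_{t=1}^K u_{t-1}.
\end{equation}
Since $f$ is defined only on $\Phi$, this presupposes that the iterates stay in $\Phi$. When $\Phi$ is closed, one can enforce this by projecting each update onto $\Phi$. We cover both versions, because all we use about the update is that
\begin{equation}
\label{eq:step}
|u_t-v|\le|u_{t-1}-\gamma_tg_t-v|\qquad\text{for all }v\in\Phi.
\end{equation}

The step sizes are
\begin{equation}
\label{eq:gamma}
\gamma_t=ct^{-\alpha},\qquad c>0,\qquad \tfrac12\le\alpha<1.
\end{equation}
Foster et al.\ leave the schedule implicit, and \eqref{eq:gamma} is the whole range to which their proof applies: the bound they cite is for $0<\alpha<1$ and contains a term of order $K^{-\alpha}$. Appendix~\ref{app:steps} shows that the conclusion can fail outside this range.

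\section{Variational estimators}

Given a prior $p(\theta)$, a design $d$ and a likelihood $p(y|\theta,d)$, the expected information gain is
\[
\eig(d)=\E\left[\log\frac{p(\theta|y,d)}{p(\theta)}\right]
=\E\left[\log\frac{p(y|\theta,d)}{p(y|d)}\right],
\]
where $X=(y,\theta)$ is drawn from the model. The posterior and marginal estimators of \citep{foster} replace the intractable density in one of these expressions by a member of a parametric family. They are the instances of \eqref{eq:mu} with
\[
f(X,\phi)=-\log\frac{q_p(\theta|y,d,\phi)}{p(\theta)}
\qquad\text{and}\qquad
f(X,\phi)=\log\frac{p(y|\theta,d)}{q_m(y|d,\phi)}.
\]
In the first case $\mu\ge-\eig(d)$, and in the second $\mu\ge\eig(d)$. Their variational nested Monte Carlo bound also has the form \eqref{eq:mu} once the number of inner samples is fixed and those samples are reparameterized. In each case one tightens the bound with $K$ steps of \eqref{eq:sgd} and reports $\hat\mu_N(\phi_K)$, at a cost $T$ proportional to $N+K$.

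\section{Convergence rates}

Let $\phi^*$ minimize $\mu$. Apart from the fixed bias of the variational family, the estimator has two sources of error:
\begin{equation}
\label{eq:split}
\|\hat\mu_N(\phi_K)-\mu(\phi^*)\|_2\le
\underbrace{\|\hat\mu_N(\phi_K)-\mu(\phi_K)\|_2}_{\text{I: Monte Carlo}}
+\underbrace{\|\mu(\phi_K)-\mu(\phi^*)\|_2}_{\text{II: optimization}}.
\end{equation}
The following is Theorem~1 of \citep{foster}, with fewer assumptions.

\begin{restatable}{theorem}{themain}
\label{the:main}
In the setting of Section~\ref{sec:background}, let $B\triangleq\sup_{\phi\in\Phi}\|f(X,\phi)\|_2$ be finite. Then
\[
\sup_{\phi\in\Phi}\|\hat\mu_N(\phi)-\mu(\phi)\|_2\le BN^{-1/2}.
\]
If in addition $\phi^*$ minimizes $\mu$ over $\Phi$ and Assumption~\ref{ass:sgd} in Appendix~\ref{app:proof} holds, then
\[
\|\mu(\phi_K)-\mu(\phi^*)\|_2=\bigO(K^{-1/2}),\qquad
\|\hat\mu_N(\phi_K)-\mu(\phi^*)\|_2=\bigO(N^{-1/2}+K^{-1/2}).
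\]
The last bound is $\bigO(T^{-1/2})$ when $N\propto K$.
\end{restatable}

The complete proof is in Appendix~\ref{app:proof}. For term II it follows a single scalar, the progress made in step $t$:
\[
Z_t\triangleq\frac{|u_{t-1}-\phi^*|^2-|u_t-\phi^*|^2}{2\gamma_t}.
\]
Factoring the numerator bounds the second moment of $Z_t$. Expanding the numerator bounds its conditional mean from below in terms of the current error $\mu(u_{t-1})-\mu(\phi^*)$. Its sum over $t$ telescopes. Together these three facts give the result.

\section{Related work}

There are three established routes to term II, which Table~\ref{tab:routes} compares with ours. \textbf{Linearization} at the optimum goes back to \citet{pj}. It was made non-asymptotic in \citep{bm11} and is the route taken in \citep{foster}. Alternatively, \textbf{moment recursions} bound the squared error of each unaveraged iterate \citep{gb}, after which one can average using convexity. Finally, \textbf{noise splitting} sums the one-step inequality along the path, and then separately controls a term linear in the noise and the term $\sum_t\gamma_t|g_t|^2$. This is the usual approach to moment and tail bounds \citep{njls,bach14,ep,suvorikova}, and it is the closest of the three to ours. Bounding $\sum_t\gamma_t|g_t|^2$ in $L^2$ requires fourth moments of the gradients along the path. In our proof $|g_t|^2$ enters only through its mean, so this second random term and its moment estimate disappear.

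\begin{table}[h]
\centering
\caption{Ingredients used to bound the optimization error in $L^2$.}
\label{tab:routes}
\begin{tabular}{lccc}
\toprule
& Hessian expansion & Recursions to solve & Fourth moments\\
\midrule
Linearization & yes & yes & yes\\
Moment recursions & no & yes & yes\\
Noise splitting & no & no & yes\\
This paper & no & no & no\\
\bottomrule
\end{tabular}
\end{table}

The ingredients of our proof are known. The one-step inequality \eqref{eq:mean} and the telescoping sum \eqref{eq:sum} are the classical analysis of gradient descent for strongly convex losses, due in the online setting to \citet{hak}. We follow the presentation of \citet{lsb}, which bounds the error in expectation. Passing from a pathwise sum to the error of the average through a martingale is the online-to-batch idea of \citet{ccg}. \citet{liu} and \citet{fhl} use a bounded domain to obtain bounds in expectation from fewer gradient moments. Our estimate \eqref{eq:size} is close in spirit to Liu's use of the diameter to bound the length of a step.

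Our contribution is to notice that the hypotheses of \citep{foster} already imply a bounded domain, and to center $Z_t$ as a whole instead of the gradient noise. We are not aware of an earlier proof of the $L^2$ rate arranged in this way.

\section{Discussion}

Theorem~\ref{the:main} follows from convexity and the orthogonality of martingale differences. The proof gives explicit constants and allows $\phi^*$ to lie on the boundary of $\Phi$. It retains the strong convexity assumption of \citep{foster}, which many variational families do not satisfy.

The longer route through \citep{bm11} also yields a $K^{-1/2}$ rate for the parameter $\phi_K$. That rate is not part of the theorem, and we do not reprove it. Foster et al.\ use it again in a separate extension to their marginal-plus-likelihood estimator. When the two densities $q_m$ and $q_\ell$ in that estimator are trained separately, and $-\log q_m$ and $-\log q_\ell$ each satisfy our hypotheses, the extension follows by applying Theorem~\ref{the:main} twice and subtracting.

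\appendix

\section{Details for convergence rates}
\label{app:proof}

We keep the first three points of Assumption~1 of \citep{foster}.

\begin{assumption}
\label{ass:sgd}
Almost surely, $f(X,\cdot)$ is convex and differentiable. There are constants $C,\nu,\sigma>0$ such that:
\begin{enumerate}
\item $\E|\nabla f(X,\phi_1)-\nabla f(X,\phi_2)|^2\le C|\phi_1-\phi_2|$ for all $\phi_1,\phi_2\in\Phi$;
\item almost surely, for all $\phi_1,\phi_2\in\Phi$,
\[
f(X,\phi_1)\ge f(X,\phi_2)+\ip{\nabla f(X,\phi_2)}{\phi_1-\phi_2}+\tfrac\nu2|\phi_1-\phi_2|^2;
\]
\item $\E|\nabla f(X,\phi^*)|^2\le\sigma^2$.
\end{enumerate}
\end{assumption}

The three points we drop ask for a Lipschitz Hessian, for fourth moment and covariance bounds on the gradient, and for $\mu$ to be Lipschitz.

Point 1 is the inequality printed in \citep{foster}, where it is identified with condition H2$'$ of \citep{bm11}: that $\nabla f(X,\cdot)$ is almost surely $L$-Lipschitz. Our proof covers either reading. It shows that $\Phi$ is bounded without using point 1, and H2$'$ then implies point 1 with $C=L^2\operatorname{diam}\Phi$.

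\themain*

\begin{proof}
We use one standard fact twice. Let $Y_1,\dots,Y_n$ be adapted to a filtration, with $\|Y_t\|_2\le b$, and let $\E_{t-1}$ denote expectation given the past. The differences $Y_t-\E_{t-1}Y_t$ are pairwise orthogonal in $L^2$ and have norm at most $b$, so
\begin{equation}
\label{eq:orth}
\Big\|\sum_{t=1}^n(Y_t-\E_{t-1}Y_t)\Big\|_2\le b\sqrt n.
\end{equation}
Applying this to the independent variables $Y_t=f(X'_t,\phi)$, with $b=B$, proves the first claim.

\medskip\noindent\textbf{Boundedness.}
Take expectations in point 2 with $(\phi_1,\phi_2)=(\phi,\phi^*)$. By point 3 and $|\mu|\le B$,
\[
\tfrac\nu2|\phi-\phi^*|^2\le2B+\sigma|\phi-\phi^*|\qquad\text{for all }\phi\in\Phi.
\]
Hence $D\triangleq\sup_{\phi\in\Phi}|\phi-\phi^*|$ is finite. Points 1 and 3 then give $\E|\nabla f(X,\phi)|^2\le G^2\triangleq2\sigma^2+2CD$ on $\Phi$. From now on $\E_{t-1}$ conditions on $X_1,\dots,X_{t-1}$. These determine $u_{t-1}$ and are independent of $X_t$, so $\E_{t-1}|g_t|^2\le G^2$.

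\medskip\noindent\textbf{Three facts about the progress.}
Put $r_t=|u_t-\phi^*|$ and $Z_t=(r_{t-1}^2-r_t^2)/(2\gamma_t)$.

First, \eqref{eq:step} with $v=u_{t-1}$ gives $|r_{t-1}-r_t|\le|u_t-u_{t-1}|\le\gamma_t|g_t|$. Since $r_{t-1}+r_t\le2D$,
\begin{equation}
\label{eq:size}
|Z_t|\le D|g_t|,\qquad\text{and so}\qquad\|Z_t\|_2\le DG.
\end{equation}

Second, square \eqref{eq:step} with $v=\phi^*$, and then use point 2 with $(\phi_1,\phi_2)=(\phi^*,u_{t-1})$:
\[
Z_t+\tfrac{\gamma_t}2|g_t|^2\ \ge\ \ip{g_t}{u_{t-1}-\phi^*}\ \ge\ f(X_t,u_{t-1})-f(X_t,\phi^*)+\tfrac\nu2r_{t-1}^2.
\]
Taking conditional expectations gives
\begin{equation}
\label{eq:mean}
\mu(u_{t-1})-\mu(\phi^*)\le\E_{t-1}Z_t-\tfrac\nu2r_{t-1}^2+\tfrac{\gamma_t}2G^2.
\end{equation}

Third, let $a_t=\gamma_t^{-1}-\gamma_{t-1}^{-1}-\nu$, with $\gamma_0^{-1}\triangleq0$. Collecting the coefficient of each $r_{t-1}^2$ gives
\begin{equation}
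\label{eq:sum}
\sum_{t=1}^K\Big(Z_t-\frac\nu2r_{t-1}^2\Big)
=\frac12\sum_{t=1}^Ka_tr_{t-1}^2-\frac{r_K^2}{2\gamma_K}
\ \le\ A\triangleq\frac{D^2}2\sum_{t=1}^\infty\max(a_t,0).
\end{equation}
The constant $A$ is finite, because $\alpha<1$ implies $a_t\to-\nu<0$.

\medskip\noindent\textbf{Conclusion.}
Use the convexity of $\mu$, sum \eqref{eq:mean} over $t$, and insert \eqref{eq:sum}. Since $\alpha\ge\frac12$ gives $\sum_{t\le K}\gamma_t\le2c\sqrt K$, we obtain
\[
0\le K\big(\mu(\phi_K)-\mu(\phi^*)\big)
\le\sum_{t=1}^K\big(\mu(u_{t-1})-\mu(\phi^*)\big)
\le A+cG^2\sqrt K+\sum_{t=1}^K(\E_{t-1}Z_t-Z_t).
\]
By \eqref{eq:orth} and \eqref{eq:size}, the last sum has $L^2$ norm at most $DG\sqrt K$. Therefore
\begin{equation}
\label{eq:rate}
\|\mu(\phi_K)-\mu(\phi^*)\|_2\le\frac AK+\frac{cG^2+DG}{\sqrt K}.
\end{equation}
Finally, the evaluation sample is independent of $\phi_K$. The first claim, applied conditionally on $\phi_K$, thus bounds term I of \eqref{eq:split} by $BN^{-1/2}$. Adding \eqref{eq:rate} gives the rate $\bigO(N^{-1/2}+K^{-1/2})$. If $N\propto K$, both $N$ and $K$ are proportional to $T$.
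\end{proof}

\section{Additional results}

The proof above does not depend on this appendix, which examines the two conventions that we made explicit in Section~\ref{sec:background}.

\subsection{Reusing the training sample}
\label{app:reuse}

Under H2$'$, the theorem also holds when $X'_n=X_n$.

\begin{proposition}
Suppose that the hypotheses of Theorem~\ref{the:main} hold, except that the i.i.d.\ sequences $(X_t)$ and $(X'_n)$ may depend on each other arbitrarily. If $\nabla f(X,\cdot)$ is almost surely $L$-Lipschitz, then
\[
\|\hat\mu_N(\phi_K)-\mu(\phi^*)\|_2
\le\frac{B+D\sigma}{\sqrt N}+\Big(1+\frac{2L}\nu\Big)\|\mu(\phi_K)-\mu(\phi^*)\|_2
=\bigO(N^{-1/2}+K^{-1/2}).
\]
\end{proposition}

\begin{proof}
The remainder $f(X,\phi)-f(X,\phi^*)-\ip{\nabla f(X,\phi^*)}{\phi-\phi^*}$ lies in $[0,\frac L2|\phi-\phi^*|^2]$, and hence so do its sample mean and its expectation. Let $e_N=\frac1N\sum_n\nabla f(X'_n,\phi^*)-\E\nabla f(X,\phi^*)$, so that $\E|e_N|^2\le\sigma^2/N$. Then almost surely, for all $\phi\in\Phi$,
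\[
|\hat\mu_N(\phi)-\mu(\phi)|\le|\hat\mu_N(\phi^*)-\mu(\phi^*)|+D|e_N|+\tfrac L2|\phi-\phi^*|^2.
\]
Next apply point 2 with $\phi_2=m\triangleq(\phi+\phi^*)/2$ and with $\phi_1=\phi$ and $\phi_1=\phi^*$ in turn. Adding the two inequalities and taking expectations gives
\[
\tfrac\nu4|\phi-\phi^*|^2\le\mu(\phi)+\mu(\phi^*)-2\mu(m)\le\mu(\phi)-\mu(\phi^*).
\]
Combine the two displays at $\phi=\phi_K$, take $L^2$ norms, and use \eqref{eq:split} and \eqref{eq:rate}.
\end{proof}

\subsection{The range of step sizes}
\label{app:steps}

Let $\Phi=[0,1]$ and $f(x,\phi)=\frac12\phi^2+x\phi$, with $X$ bounded. All six assumptions of \citep{foster} then hold. In both examples below, $\phi^*=0$ and $\mu(\phi^*)=0$, but $\|\mu(\phi_K)\|_2$ is not $\bigO(K^{-1/2})$.

\paragraph{The case $\alpha=1$.}
Take $X=0$, $u_0=1$ and $c<\frac14$. With or without projection, $u_t=\prod_{s\le t}(1-c/s)$, which is decreasing and of exact order $t^{-c}$. Thus $\mu(\phi_K)\ge u_K^2/2$, which is of order $K^{-2c}$.

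\paragraph{The case $\alpha<\frac12$, with projection.}
Take $X$ uniform on $\{-1,3\}$, $c=1$ and $0\le\alpha<\frac12$. Then $\mu(\phi)\ge\phi$. Whenever $X_t=-1$ we have $u_t=(1-\gamma_t)u_{t-1}+\gamma_t\ge\gamma_t$, so $\E u_t\ge\gamma_t/2$. For $K\ge2$ it follows that
\[
\|\mu(\phi_K)\|_2\ge\E\phi_K\ge\frac1{2K}\sum_{t=1}^{K-1}t^{-\alpha}\ge\frac14K^{-\alpha}.
\]

\end{document}
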